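\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TX}{\mathcal{T}_X}
\newcommand{\NX}{\mathcal{N}_X}
\newcommand{\ff}{_{\mathrm F}}
\newcommand{\fs}{_{\mathrm F}^2}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem*{theoA}{Theorem A}
\numberwithin{equation}{section}

\title{A Short Proof of the Exactness of a Smooth Penalty Function\\ for Optimization over the Stiefel Manifold}
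\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Liu proved that their smooth penalty model ExPen for optimization over the Stiefel manifold is exact. For a large penalty parameter, and within a spectral-norm ball containing the manifold, its infeasible stationary points are strict saddles far from the manifold, and its second-order stationary points are those of the original problem. We derive this theorem from two elementary identities, without computing the gradient or the Hessian of the penalty function at a general point. The first identity factors the derivative with respect to one singular value. The second expresses the penalty function through the Lagrangian. The same argument lowers the required penalty parameter and gives the whole spectrum of the Hessian at a feasible stationary point.
\end{abstract}

\section{Introduction}
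Our subject is the orthogonality constrained problem
\begin{equation}\label{OCP}\tag{OCP}
\min_{X\in\Rnp}\ f(X)\qquad\text{s.t.}\quad X\tp X=I_p,
\end{equation}
with $p\le n$. Its feasible set is the Stiefel manifold $\St$. One hypothesis is always in force.

\begin{assumpt}\label{A_basic}
The function $f:\Rnp\to\mathbb R$ has a locally Lipschitz continuous gradient.
\end{assumpt}

Put $C(X):=X\tp X-I_p$ and $\A(X):=X\left(I_p-\frac12C(X)\right)$. Xiao and Liu \cite{XL} proposed to replace \ref{OCP} by the unconstrained problem
\begin{equation}\label{ExPen}\tag{ExPen}
\min_{X\in\Rnp}\ h(X):=f(\A(X))+\frac\beta4\norm{C(X)}\fs,\qquad \beta>0.
\end{equation}
Their main result consists of the first-order and second-order relationships between the two problems. It is stated, with all its constants, as Theorem A in Section \ref{Sec_main}.

\subsection{Motivation}
Theorem A is what justifies running an unconstrained solver on $h$ in place of a Riemannian method \cite{AMS}. Its original proof starts by expanding $\A$ to second order, showing that the Jacobian of $\A$ is self-adjoint, and deriving matrix formulas for $\nabla h$ and $\nabla^2h$ \cite[Propositions 2.7--2.9]{XL}. Infeasible stationary points are then treated by three separate arguments: a trace identity detects a small singular value, an estimate excludes large singular values, and an expansion produces negative curvature \cite[Lemma 2.10, Proposition 2.11, Theorems 3.1 and 3.2]{XL}. At feasible stationary points, the tangential, mixed and normal blocks of the Hessian are evaluated one by one \cite[Lemmas 3.4 and 3.5]{XL}.

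Later work has widened the scope of the method. Xiao, Liu and Toh \cite{XLT} treat general equality constraints, Hu et al.\ \cite{HXLT} treat nonsmooth objectives with a quintic in place of $\A$, and Zhang et al.\ \cite{ZLXT} treat generalized orthogonality constraints. These equivalence theorems hold in a neighborhood of the feasible set, so they do not cover the distant stationary points in Theorem A. The most compact argument we know is that of Jiang, Liu and Xiao \cite[Section 3]{JLX}, for the constraint $X\tp MX=I_p$. It also proceeds through the two derivative formulas, the trace identity and the three blocks. We show that none of these steps is needed for Theorem A.

\subsection{Contributions}
We give a self-contained proof of Theorem A, with one identity for each kind of stationary point.

\paragraph{Infeasible points}
If one singular value of $X$ is replaced by a variable $t$, the derivative of $h$ with respect to $t$ is
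\[
(t^2-1)\left(\beta t-\tfrac32\gamma(t)\right),
\]
where $\gamma(t)$ is a directional derivative of $f$. Thus each singular value of a stationary point is either $1$ or small, and a small one gives negative curvature. This replaces the three arguments above.

\paragraph{Feasible points}
The function $h$ equals the Lagrangian composed with $\A$, plus explicit quadratic and cubic terms in $C$. The Lagrangian has zero gradient at a stationary point, so the linear parts of $\A$ and $C$ already determine $\nabla^2h$. The Hessian comes out block diagonal, with no mixed term to cancel.

\medskip
Several ingredients have earlier sources. The map $\A$ is the Newton--Schulz orthogonalization step, whose action on singular values and quadratic reduction of $C$ are classical \cite{Kov,BB}. In the penalty setting, such facts appear in \cite[Section 3.1]{HXLT} and \cite[Section 2.1]{ZLXT}. Our rank-one direction is the one used in \cite[Proposition 2.11 and Theorem 3.2]{XL}; what we add is the exact factorization along it. The resulting dichotomy resembles the description of critical points in orbital minimization for eigenvalue problems \cite{LT}. Comparing a penalty function with the Lagrangian is a standard device \cite{Ber}, and the quadratic form of the normal block was found by direct calculation in the proof of \cite[Proposition 3.11]{JLX}.

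\subsection{Notations}
We write $\inner{X,Y}=\mathrm{tr}(X\tp Y)$ and $\Phi(M)=\frac12(M+M\tp)$. The Frobenius and spectral norms are $\norm{\cdot}\ff$ and $\norm{\cdot}_2$. A singular value decomposition (SVD) is a sum $X=\sum_{i=1}^p\sigma_iu_iv_i\tp$ with $\sigma_i\ge0$ and orthonormal families $(u_i)$ in $\mathbb R^n$ and $(v_i)$ in $\mathbb R^p$.

At $X\in\St$, the tangent space $\TX=\{T:\Phi(X\tp T)=0\}$ and the normal space $\NX=\{X\Lambda:\Lambda=\Lambda\tp\}$ are orthogonal, and each $D\in\Rnp$ splits as
\begin{equation}\label{split}
D=T+X\Lambda,\qquad \Lambda=\Phi(X\tp D),\quad T\in\TX.
\end{equation}
With the multiplier $S=\Phi(X\tp\nabla f(X))$, the Riemannian gradient $\grad f(X)=\nabla f(X)-XS$ is the tangential part of $\nabla f(X)$. The Riemannian Hessian $\hess f(X)$ is the self-adjoint operator on $\TX$ with quadratic form $\inner{T,\nabla^2f(X)[T]-TS}$.

\subsection{Organization}
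Section \ref{Sec_prelim} fixes the setting and proves the two identities. Section \ref{Sec_main} proves Theorem A. Section \ref{Sec_app}, which is not needed for that proof, applies the first identity to local minimizers. Section \ref{Sec_concl} concludes.

\section{Preliminaries}\label{Sec_prelim}
The definitions, assumptions and constants in this section agree with those of \cite{XL}.

\subsection{Definitions}
\begin{defin}
A first-order stationary point (FOSP) of \ref{OCP} is a point $X\in\St$ with $\grad f(X)=0$. It is a second-order stationary point (SOSP) if also $\hess f(X)\succeq0$. An FOSP of \ref{ExPen} is a point $X\in\Rnp$ with $\nabla h(X)=0$. It is an SOSP if also $\nabla^2h(X)\succeq0$.
\end{defin}

\subsection{Assumptions}
Let $g:=f\circ\A$, $G:=(\nabla f)\circ\A$ and $\Omega:=\{X\in\Rnp:\norm{X}_2\le\frac{13}{12}\}$. By Assumption \ref{A_basic}, the constants
\[
M_1:=\sup_{X\in\Omega}\norm{G(X)}\ff,\qquad
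M_2:=\sup_{X,Y\in\Omega,\ X\ne Y}\frac{\norm{\nabla g(X)-\nabla g(Y)}\ff}{\norm{X-Y}\ff}
\]
are finite. Let $\hat M_1$ and $\hat M_2$ be the same suprema taken over $\Rnp$, and set
\[
\bar\beta:=\max\{12M_1,6M_2\},\qquad \hat\beta:=\max\{12\hat M_1,6\hat M_2\}.
\]
The next two assumptions are used only where they are named.

\begin{assumpt}\label{A_lip}
The function $f$ is Lipschitz continuous on all of $\Rnp$, so that $\hat M_1<\infty$.
\end{assumpt}

\begin{assumpt}\label{A_twice}
The function $f$ is twice differentiable. Its Hessian need not be continuous.
\end{assumpt}

Since $\A$ and $C$ are polynomial maps, Assumption \ref{A_twice} makes $g$ and $h$ twice differentiable as well.

\subsection{Two identities}
The first identity describes $h$ when a single singular value moves.

\begin{lem}\label{Le_line}
Let $\sigma uv\tp$ be one term of an SVD of $X\in\Rnp$. Put $X_t:=X+(t-\sigma)uv\tp$, $\psi(t):=g(X_t)$ and $\varphi(t):=h(X_t)$. Then
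\begin{equation}\label{line}
\psi'(t)=\tfrac32(1-t^2)\,u\tp G(X_t)v,\qquad \varphi'(t)=\psi'(t)+\beta t(t^2-1).
\end{equation}
If $X\in\Omega$, then $\psi'$ is $M_2$-Lipschitz on $[0,\frac{13}{12}]$.
\end{lem}
\begin{proof}
Let $(u_i)$ and $(v_i)$ be the singular vectors. For $Y=\sum_it_iu_iv_i\tp$ with real $t_i$, orthonormality gives
\[
\A(Y)=\sum_i\frac{3t_i-t_i^3}{2}\,u_iv_i\tp,\qquad \norm{C(Y)}\fs=\sum_i(t_i^2-1)^2.
\]
Differentiating with respect to one $t_i$ yields \eqref{line}. If $X\in\Omega$, then $X_t\in\Omega$ for $t\in[0,\frac{13}{12}]$. The last claim follows because $\psi'(t)=\inner{\nabla g(X_t),uv\tp}$ and $\norm{uv\tp}\ff=1$.
\end{proof}

The second identity relates $h$ to the Lagrangian.

\begin{lem}\label{Le_lagr}
Let $S\in\mathbb R^{p\times p}$ be symmetric and $L(Y):=f(Y)-\frac12\inner{S,C(Y)}$. For every $Y\in\Rnp$,
\begin{equation}\label{lagr}
h(Y)=L(\A(Y))+\tfrac18\inner{2\beta I_p-3S,\ C(Y)^2}+\tfrac18\inner{S,C(Y)^3}.
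\end{equation}
\end{lem}
\begin{proof}
Write $C=C(Y)$. Then
\[
C(\A(Y))=\left(I_p-\tfrac12C\right)^2(I_p+C)-I_p=-\tfrac34C^2+\tfrac14C^3.
\]
Insert this in $h(Y)=L(\A(Y))+\frac12\inner{S,C(\A(Y))}+\frac\beta4\inner{I_p,C^2}$.
\end{proof}

\section{Properties of ExPen}\label{Sec_main}
The statement to be proved collects Theorems 3.1, 3.2, 3.6 and 3.7 and Corollaries 3.3 and 3.8 of \cite{XL}.

\begin{theoA}[Xiao and Liu]
In parts {\rm(b)--(d)}, let Assumption \ref{A_twice} hold.
\begin{enumerate}
\item[\rm(a)] If $\beta\ge\bar\beta$, each FOSP $X\in\Omega$ of \ref{ExPen} is an FOSP of \ref{OCP} or has $\sigma_{\min}(X)\le\sqrt{2M_1/\beta}$.
\item[\rm(b)] If $\beta\ge\bar\beta$, each infeasible FOSP $X\in\Omega$ of \ref{ExPen} has $\lambda_{\min}(\nabla^2h(X))\le-\beta/24$.
\item[\rm(c)] At an FOSP $X$ of \ref{OCP}, the spectrum of $\nabla^2h(X)$ contains that of $\hess f(X)$, and its other eigenvalues are at least $2\beta-M_2$.\footnote{The wording in \cite{XL} is ``greater than''. The inequality proved there is the weak one, and $f=0$ gives equality.}
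\item[\rm(d)] If $\beta\ge\bar\beta$, the SOSPs of \ref{ExPen} in $\Omega$ are exactly the SOSPs of \ref{OCP}.
\item[\rm(e)] If Assumption \ref{A_lip} holds and $\beta\ge\hat\beta$, then {\rm(a)}, {\rm(b)} and {\rm(d)} hold without the restriction to $\Omega$.
\end{enumerate}
\end{theoA}

We prove a stronger form of each part, in the order listed.

\subsection{First-order relationship}
For $X\in\St$ and $D=T+X\Lambda$ as in \eqref{split}, the definitions of $C$ and $\A$ give
\begin{equation}\label{linear}
C(X+D)=2\Lambda+D\tp D,\qquad \A(X+D)=X+T+O(\norm{D}\fs).
\end{equation}

\begin{theo}\label{Th_first}
For every $\beta>0$, the feasible FOSPs of \ref{ExPen} are exactly the FOSPs of \ref{OCP}. Moreover, every singular value $\sigma$ of any FOSP $X$ of \ref{ExPen} satisfies
\[
\sigma=1\qquad\text{or}\qquad\sigma\le\frac{3}{2\beta}\norm{G(X)}_2.
\]
\end{theo}
\begin{proof}
For $X\in\St$, \eqref{linear} gives $h(X+D)=f(X)+\inner{\nabla f(X),T}+o(\norm{D}\ff)$. Hence $\nabla h(X)=\grad f(X)$, which is the first claim. For any FOSP $X$ of \ref{ExPen}, Lemma \ref{Le_line} gives
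\[
0=\varphi'(\sigma)=(\sigma^2-1)\left(\beta\sigma-\tfrac32u\tp G(X)v\right),
\]
and one of the two factors must vanish.
\end{proof}

An infeasible point has a singular value other than $1$. Part (a) follows, because $\frac32m\le\sqrt{2m}$ for $m=M_1/\beta\le\frac1{12}$. Differentiating once more along the same line proves part (b).

\begin{theo}\label{Th_saddle}
Let Assumption \ref{A_twice} hold and $\beta\ge2M_2$. Then every infeasible FOSP $X\in\Omega$ of \ref{ExPen} satisfies $\lambda_{\min}(\nabla^2h(X))\le-\frac5{64}\beta<-\frac1{24}\beta$.
\end{theo}
\begin{proof}
Apply Lemma \ref{Le_line} to a singular value $\sigma\ne1$. Since $\psi'(1)=0$, we have $|\psi'(t)|\le\frac\beta2|t-1|$ on $[0,\frac{13}{12}]$. Therefore
\begin{equation}\label{sign}
(t-1)\varphi'(t)\ge\beta(t-1)^2\left(t^2+t-\tfrac12\right)>0\qquad\text{for }t\in\left[\tfrac38,\tfrac{13}{12}\right],\ t\ne1.
\end{equation}
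As $\varphi'(\sigma)=0$, this forces $\sigma<\frac38$. The direction $uv\tp$ has unit norm, so
\[
\lambda_{\min}(\nabla^2h(X))\le\varphi''(\sigma)\le M_2+\beta(3\sigma^2-1)\le\beta\left(\tfrac12+\tfrac{27}{64}-1\right)=-\tfrac5{64}\beta.\qedhere
\]
\end{proof}

\subsection{Second-order relationship}
We turn to feasible stationary points. The next theorem contains part (c).

\begin{theo}\label{Th_spec}
Let Assumption \ref{A_twice} hold, let $X$ be an FOSP of \ref{OCP}, and let $s_1,\dots,s_p$ be the eigenvalues of $S=\Phi(X\tp\nabla f(X))$. Counted with multiplicity, the eigenvalues of $\nabla^2h(X)$ are those of $\hess f(X)$ together with the numbers
\[
2\beta-\tfrac32(s_i+s_j),\qquad 1\le i\le j\le p.
\]
Each of these numbers is at least $2\beta-M_2$.
\end{theo}
\begin{proof}
Use Lemma \ref{Le_lagr} with this $S$. We have $L(X)=f(X)$, $\nabla L(X)=\grad f(X)=0$ and $\nabla^2L(X)[T]=\nabla^2f(X)[T]-TS$. Substituting \eqref{linear} in \eqref{lagr} and applying Taylor's formula to $L$, we obtain
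\[
h(X+D)=f(X)+\tfrac12\inner{T,\hess f(X)[T]}+\tfrac12\inner{2\beta I_p-3S,\ \Lambda^2}+o(\norm{D}\fs).
\]
Thus $\nabla^2h(X)$ is the direct sum of $\hess f(X)$ on $\TX$ and the self-adjoint operator
\[
X\Lambda\mapsto X\left(2\beta\Lambda-\tfrac32(S\Lambda+\Lambda S)\right)\quad\text{on }\NX.
\]
Let $(q_i)$ be an orthonormal basis with $Sq_i=s_iq_i$. The matrices $X\Phi(q_iq_j\tp)$, $i\le j$, form a basis of $\NX$ and are eigenvectors with the stated eigenvalues.

The calculation is also valid for $\beta=0$, where $h=g$. So $-\frac32(s_i+s_j)$ is an eigenvalue of $\nabla^2g(X)$. It is at least $-M_2$, because $X$ is an interior point of $\Omega$.
\end{proof}

Parts (d) and (e) are contained in the following two corollaries, since $\hat\beta\ge\bar\beta\ge2M_2$ and $\hat\beta\ge\frac32\hat M_1$.

\begin{coro}\label{Co_second}
If Assumption \ref{A_twice} holds and $\beta\ge2M_2$, then the SOSPs of \ref{ExPen} in $\Omega$ are exactly the SOSPs of \ref{OCP}.
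\end{coro}
\begin{proof}
By Theorems \ref{Th_first} and \ref{Th_saddle}, a point $X$ of either kind lies in $\St\subset\Omega$ and is an FOSP of both problems. Since $2\beta-M_2>0$, Theorem \ref{Th_spec} shows that $\nabla^2h(X)\succeq0$ if and only if $\hess f(X)\succeq0$.
\end{proof}

\begin{coro}\label{Co_global}
If Assumption \ref{A_lip} holds and $\beta\ge\frac32\hat M_1$, then every FOSP $X$ of \ref{ExPen} has $\norm{X}_2\le1$, and so lies in $\Omega$.
\end{coro}
\begin{proof}
By Theorem \ref{Th_first}, each singular value equals $1$ or is at most $3\hat M_1/(2\beta)\le1$.
\end{proof}

This completes the proof of Theorem A.

\begin{rmk}
Under Assumptions \ref{A_lip} and \ref{A_twice}, the SOSPs of the two problems therefore coincide in all of $\Rnp$ once $\beta\ge\max\{\frac32\hat M_1,2M_2\}$. This threshold is always finite, whereas $\hat\beta$ need not be. For example, if $f$ is linear and nonzero, then $g$ has degree three and $\hat M_2=\infty$.
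\end{rmk}

\section{Application}\label{Sec_app}
Xiao and Liu also prove that the two problems have the same local minimizers when Assumptions \ref{A_lip} and \ref{A_twice} hold and $\beta\ge\hat\beta$ \cite[Theorem 3.14]{XL}. Together with Corollary \ref{Co_global}, the next theorem recovers this without Assumption \ref{A_twice}.

\begin{theo}
If $\beta\ge2M_2$, then a point $X\in\Omega$ is a local minimizer of \ref{ExPen} if and only if it is a local minimizer of \ref{OCP}.
\end{theo}
\begin{proof}
The derivation of \eqref{sign} used neither stationarity nor second derivatives. It applies to every singular value of every point of $\Omega$.

Let $X\in\Omega$ be a local minimizer of $h$, and suppose that it has a singular value $\sigma\ne1$. Then $\varphi'(\sigma)=0$, and $\sigma<\frac38$ by \eqref{sign}. On $[0,\frac38]$ the slope of $\beta t(t^2-1)$ is at most $-\frac{37}{64}\beta<-M_2$, so $\varphi'$ is strictly decreasing there. Thus $\varphi'<0$ on $(\sigma,\frac38]$, contradicting minimality. Hence $X\in\St$, and $X$ is a local minimizer of \ref{OCP} because $h=f$ on $\St$.

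Conversely, let $X$ be a local minimizer of \ref{OCP}. Every $Y$ near $X$ has its singular values in $[\frac38,\frac{13}{12}]$. Move them to $1$ one after another. The path stays in $\Omega$, and $h$ does not increase along it, by \eqref{sign}. It ends at $Z=Y(Y\tp Y)^{-1/2}\in\St$, which tends to $X$ as $Y\to X$. For $Y$ close enough to $X$, we conclude that $h(Y)\ge f(Z)\ge f(X)=h(X)$.
\end{proof}

\section{Conclusion}\label{Sec_concl}
The exactness of \ref{ExPen} comes from the fact that the cubic $(3t-t^3)/2$ fixes $1$ and has zero derivative there. Read along one singular value, this fact gives the factorization that classifies the infeasible stationary points. Read as a matrix identity, it gives \eqref{lagr}, which determines the Hessian at the feasible ones. The two identities yield all of Theorem A, and the equivalence of second-order stationary points in $\Omega$ requires only $\beta\ge2M_2$ in place of $\beta\ge\max\{12M_1,6M_2\}$. We have not revisited the further results of \cite{XL} on approximate stationarity, {\L}ojasiewicz exponents and conjugate gradient methods.

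\end{document}
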